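# A short convergence proof for concatenated opinion dynamics with voting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Swartling Sennhed, Ohlin and Tegling studied a sequence of Friedkin–Johnsen discussions in which an agent is partially stubborn if its opinion is within a threshold of the median, and fully stubborn otherwise. They proved that the opinions converge for every fixed strongly connected network and every nonnegative threshold. We give a short, self-contained proof of this theorem. It applies an elementary Harnack inequality twice and needs neither the transition matrices nor a formula for the limit. The same argument gives their theorem on exponential consensus, for thresholds of at least half the initial opinion range. We also give a short proof of their third theorem: under that threshold condition, on the uniformly weighted complete graph and with stubbornness levels close enough to each other, compromise is permanent.

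## I. Introduction

A basic question about any model of opinion formation is whether the opinions settle. In the DeGroot model [4], agents repeatedly average the opinions of their neighbours. The Friedkin–Johnsen (FJ) model [5] adds stubbornness, a pull of each agent towards the opinion it started with. With fixed parameters both models are linear, and linear algebra answers the question.

Negotiations with many rounds lead to concatenated FJ models [9], [10], where each discussion resumes from the point at which the previous one ended. Such models have been used to describe climate negotiations [2]. Ohlin, Bencherki and Tegling [7] let a vote between discussions increase the agents' stubbornness.

Wang, Swartling Sennhed, Ohlin and Tegling [11] let stubbornness move both ways: agents near the median vote compromise in the next discussion, and the others do not move. Their main theorem says that the opinions converge on any fixed strongly connected network, for any nonnegative threshold. Theirs is the only earlier proof we know of. It first shows that, unless consensus is reached, some agents eventually stop moving. This part uses Dobrushin's ergodicity coefficient, a Neumann series for the transition matrices, and a case analysis of the two extreme agents. The proof then constructs a candidate limit from a block of the weight matrix and estimates the distance to it.

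We keep this division into two tasks and shorten both (Theorem 1), using two observations.

- The asymptotic oscillation, $\limsup-\liminf$, is the same for all agents, however their stubbornness switches. It is therefore enough to find *one* convergent opinion, and no candidate limit is needed.
- If the threshold is positive and a lowest agent compromises, the new opinions, measured from the old minimum, satisfy $\mathbf z\ge cW\mathbf z$. Here $W$ is the weight matrix and $c>0$ is a constant. This inequality holds at the fully stubborn agents too, so one estimate replaces the ergodicity coefficient, the series and the case analysis.

The second observation also gives the consensus theorem of [11], for thresholds of at least half the initial range (Theorem 2). The last theorem of [11] additionally assumes uniform weights and similar stubbornness levels, and states that compromise is permanent. We replace its case analysis by a comparison with one affine function (Theorem 3).

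Section II sets up the model, Section III contains the proofs of the theorems, and Section IV concludes. All three theorems are taken from [11], which attributes Theorem 2 and the case of an odd number of agents in Theorem 3 to the thesis [8]. Our argument for a zero threshold follows [11], and that paper already combines upper limits with a maximum principle. Treating upper and lower limits as sub- and supersolutions is a familiar device in numerical analysis [1]. No result from these works is used in our proofs.

## II. Preliminaries and problem formulation

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$ (a single agent never moves). We write $\mathbb N=\{0,1,\dots\}$, and $\mathbf 1$ for the all-ones vector. For $\mathbf x\in\mathbb R^n$, the $i$-th entry is $x_i$ or $[\mathbf x]_i$, and the $k$-th smallest entry is $x_{(k)}$. We put $\underline x:=x_{(1)}$ and $\bar x:=x_{(n)}$. Inequalities between vectors are entrywise.

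### B. Basic notions from graph theory

Fix a nonnegative $n\times n$ matrix $W=[w_{ij}]$ with $W\mathbf 1=\mathbf 1$, and let $\omega$ be its smallest positive entry. The graph of $W$ has a link from $j$ to $i$ when $w_{ij}>0$.

**Assumption 1.** The graph of $W$ is strongly connected: it contains a directed path from each node to each other node.

The next lemma is the standard local Harnack inequality for Markov chains; see, e.g., [12].

**Lemma 1.** *Under Assumption 1, if $c\in(0,1]$, $\mathbf z\ge\mathbf 0$ and $\mathbf z\ge cW\mathbf z$, then $\underline z\ge(c\omega)^{n-1}\bar z$.*

*Proof.* Each link from $j$ to $i$ gives $z_i\ge c\omega z_j$. Apply this along a path of at most $n-1$ links from a largest entry of $\mathbf z$ to a smallest one. ∎

### C. The Friedkin–Johnsen (FJ) model

Let $\Theta$ be a diagonal matrix with diagonal entries in $(0,1]$. An FJ discussion starting from $\mathbf y(0)=\mathbf x$ is the iteration
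$$\mathbf y(t+1)=\Theta\mathbf x+(I-\Theta)W\mathbf y(t).$$
This map is a contraction in the maximum norm, so $\mathbf y(t)$ tends to the unique solution $\mathbf x^+$ of
$$\mathbf x^+=\Theta\mathbf x+(I-\Theta)W\mathbf x^+. \tag{1}$$
If $x_i^+$ is a smallest entry of $\mathbf x^+$, then $[W\mathbf x^+]_i\ge x_i^+$. Since $\Theta_{ii}>0$, equation (1) gives $x_i^+\ge x_i$. Arguing likewise for a largest entry, we get
$$\underline x\,\mathbf 1\le\mathbf x^+\le\bar x\,\mathbf 1. \tag{2}$$

### D. The concatenated FJ model with voting feedback

Let $\mathbf x(s)\in\mathbb R^n$ be the opinion vector at the start of discussion $s\in\mathbb N$. Fix ranks $1\le p\le q\le n$. The vote preceding discussion $s$ has the outcome
$$\mu(s):=\tfrac12\big(x_{(p)}(s)+x_{(q)}(s)\big).$$
The model of [11] is the case where $p,q$ are the middle ranks. The outcome is then the median, denoted there by $\mu(s-1)$. General ranks cost nothing and cover the different conventions for the median.

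Given a threshold $\tau\ge0$ and levels $\theta_1,\dots,\theta_n\in(0,1)$, put
$$\mathcal M(s):=\{i:|x_i(s)-\mu(s)|\le\tau\},\qquad
\theta_i(s):=\begin{cases}\theta_i,& i\in\mathcal M(s),\\ 1,& i\notin\mathcal M(s).\end{cases}$$
Agents in $\mathcal M(s)$ *compromise* at $s$, and the others are *intransigent*. The vector $\mathbf x(s+1)$ is the result of the FJ discussion that starts from $\mathbf x(s)$ with stubbornness $\theta_i(s)$. By (1), it is determined by
$$x_i(s+1)=\theta_i(s)x_i(s)+(1-\theta_i(s))\,[W\mathbf x(s+1)]_i,\qquad i\in\mathcal V. \tag{3}$$

By (2), the intervals $[\underline x(s),\bar x(s)]$ are nested. Hence the trajectory is bounded, and its range $d(s):=\bar x(s)-\underline x(s)$ is nonincreasing. We call agent $i$ *lowest* at $s$ if $x_i(s)=\underline x(s)$, and *highest* if $x_i(s)=\bar x(s)$.

**Remark 1.** Adding a constant to all opinions maps trajectories to trajectories. So does the *reflection* $\mathbf x\mapsto-\mathbf x$, once the ranks $(p,q)$ are replaced by $(n+1-q,\,n+1-p)$. Neither operation changes $\mathcal M(s)$ or $d(s)$.

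### E. Problem formulation

**Definition 1.** A trajectory of (3) *reaches consensus* if it converges to a multiple of $\mathbf 1$. Since the opinion intervals are nested, this is equivalent to $d(s)\to0$.

**Problem 1.** Working directly from (3), prove convergence under Assumption 1, and recover the conditions of [11] for consensus and for permanent compromise.

## III. Main results

Write $\theta_{\min}:=\min_i\theta_i$ and $\theta_{\max}:=\max_i\theta_i$. We begin with the main theorem of [11].

**Theorem 1.** *Under Assumption 1, for every $\tau\ge0$ and every $\mathbf x(0)\in\mathbb R^n$, the trajectory $\mathbf x(s)$ of (3) converges.*

*Proof.* We may assume $d(0)>0$, since otherwise the trajectory is constant.

*Step 1. If one opinion converges, then all do.* Put
$$u_i:=\limsup_{s\to\infty}x_i(s),\qquad \ell_i:=\liminf_{s\to\infty}x_i(s),\qquad g_i:=u_i-\ell_i.$$
Suppose $g_i>0$, and take $\lambda\in(\ell_i,u_i)$. There are infinitely many $s$ with $x_i(s)<\lambda\le x_i(s+1)$, and for each of them (3) forces $[W\mathbf x(s+1)]_i\ge\lambda$. Hence $[W\mathbf u]_i\ge\lambda$, and letting $\lambda\uparrow u_i$ gives $u_i\le[W\mathbf u]_i$. By reflection, $\ell_i\ge[W\boldsymbol\ell]_i$.

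Thus $g_i\le[W\mathbf g]_i$, which also holds trivially when $g_i=0$. The vector $\mathbf z:=\bar g\mathbf 1-\mathbf g$ therefore satisfies $\mathbf z\ge W\mathbf z$ and $\underline z=0$. Lemma 1 gives $\mathbf z=\mathbf 0$, so all the $g_i$ are equal.

*Step 2. If $\tau>0$ and a lowest agent compromises at $s$, then*
$$d(s+1)\le(1-\gamma)\,d(s),\qquad\text{where }\ \gamma:=(c\omega)^{n-1},\quad c:=\min\Big\{1-\theta_{\max},\frac{\tau}{d(0)}\Big\}. \tag{4}$$
This time let $\mathbf z:=\mathbf x(s+1)-\underline x(s)\mathbf 1$. By (2), its entries lie in $[0,d(s)]$. If agent $i$ compromises, then (3) gives
$$z_i\ge(1-\theta_i)[W\mathbf z]_i\ge c\,[W\mathbf z]_i.$$
Since a lowest agent compromises, no opinion lies below $\mu(s)-\tau$. An intransigent agent $i$ therefore has $x_i(s+1)=x_i(s)>\mu(s)+\tau\ge\underline x(s)+\tau$, so
$$z_i>\tau\ge c\,d(0)\ge c\,[W\mathbf z]_i.$$
Lemma 1 now gives $d(s+1)=\bar z-\underline z\le(1-\gamma)\bar z\le(1-\gamma)d(s)$.

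*Step 3. Some opinion converges.* Let $\tau>0$. If a lowest agent compromises at infinitely many $s$, then $d(s)\to0$ by (4), and consensus is reached. Otherwise, the lowest agents are intransigent at all $s\ge S$, for some $S$. An agent that is lowest at $S$ then keeps its opinion, and by (2) it is still lowest at $S+1$. By induction it never moves again.

Let $\tau=0$. Since $d(0)>0$, we may assume after a reflection that $\mu(0)>\underline x(0)$. The inequality $\mu(s)>\underline x(s)$ says precisely that fewer than $q$ agents are lowest at $s$. When it holds, the lowest agents do not move, while by (2) and (3) every other agent $i$ has
$$x_i(s+1)-\underline x(s)\ge\theta_i(s)\big(x_i(s)-\underline x(s)\big)>0.$$
So the set of lowest agents is the same at $s+1$, and the inequality persists. By induction these agents never move.

Steps 1 and 3 prove the theorem. ∎

**Remark 2.** The description of the limit $\mathbf x^*$ in [11] can be read off afterwards. If agent $i$ compromises infinitely often, passing to the limit in (3) along those discussions gives $x_i^*=[W\mathbf x^*]_i$. Every other opinion is eventually constant.

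Step 2 also settles consensus for large thresholds.

**Theorem 2.** *Under Assumption 1, if $\tau\ge d(0)/2$, the trajectory of (3) reaches consensus, and*
$$d(s)\le(1-\gamma_0)^s\,d(0),\qquad \gamma_0:=\big(\omega\min\{1-\theta_{\max},\tfrac12\}\big)^{n-1}.$$

*Proof.* We may assume $d(0)>0$, so that $\tau>0$ and $\gamma\ge\gamma_0$. The vote $\mu(s)$ lies in $[\underline x(s),\bar x(s)]$, an interval of length at most $2\tau$. Hence at every $s$ a lowest or a highest agent compromises. Apply (4) to the trajectory or to its reflection. ∎

For the complete graph, we compare the update with an increasing affine function. Such a function commutes with taking the vote, so there is no need to follow how the agents change order.

**Theorem 3.** *Let $W=\frac1n\mathbf 1\mathbf 1^\top$, $\tau\ge d(0)/2$ and $\theta_{\max}\le(1+\theta_{\min})/2$. Then the trajectory of (3) satisfies $\mathcal M(s)\subseteq\mathcal M(s+1)$ for all $s\in\mathbb N$.*

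*Proof.* Fix $s$, drop it from the opinions and the vote, and mark their values at $s+1$ with $+$. Translate the opinions so that $\mathbf x^+$ has mean zero. Then (3) reads $x_j^+=\theta_j(s)x_j$, and (2) gives $\underline x\le0\le\bar x$. As $\bar x-\underline x\le2\tau$, we also have $\underline x\ge-2\tau$.

Put $a:=\theta_{\min}$ and $b:=(1-a)/2$. The hypothesis says that $0\le\theta_j-a\le b$ for all $j$, so
$$ax_j+b\underline x\ \le\ x_j^+\ \le\ ax_j+b\bar x\qquad\text{for } j\in\mathcal M(s). \tag{5}$$
The lower bound in (5) extends to every $j$ with $x_j\ge\mu-\tau$. Indeed, if such an agent is intransigent, then $x_j>\mu+\tau\ge\underline x+\tau\ge\underline x/2$, and so $x_j^+-ax_j=2bx_j\ge b\underline x$.

Let $k\in\{p,q\}$. Since $x_{(q)}-x_{(p)}\le2\tau$, we have $x_{(k)}\ge\mu-\tau$. At least $n-k+1$ agents satisfy $x_j\ge x_{(k)}$, and the lower bound applies to all of them. Hence $x^+_{(k)}\ge ax_{(k)}+b\underline x$. Averaging the inequalities for $k=p$ and $k=q$ gives $\mu^+\ge a\mu+b\underline x$.

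For $i\in\mathcal M(s)$, the upper bound in (5) now yields
$$x_i^+-\mu^+\le a(x_i-\mu)+b(\bar x-\underline x)\le a\tau+2b\tau=\tau.$$
Reflection gives $\mu^+-x_i^+\le\tau$, so $i\in\mathcal M(s+1)$. ∎

## IV. Conclusion

On a fixed strongly connected network, convergence of the model of [11] follows from the equilibrium equation (3) and one Harnack inequality. All agents have the same asymptotic oscillation, and the voting rule either shrinks the opinion range to zero or eventually freezes an extreme agent. The proofs of Theorems 1 and 2 use the stubbornness of a compromising agent only through $0<\theta_i(s)\le\theta_{\max}<1$. Both theorems therefore remain valid if these levels vary with $s$ under a fixed bound $\theta_{\max}<1$. Step 1 does use that $W$ is fixed, and we make no claim for time-varying networks.
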